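# Moreau envelopes of s-lower regular functions of arbitrary order: Hölder estimates and a converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the norm of a Banach space have moduli of smoothness and convexity of power types $p$ and $q$. We study Moreau envelopes with kernel of order $r\in[p,q]$, near a point of the domain of a lower semicontinuous function bounded from below. Kecis and Thibault proved that these envelopes have Hölder derivatives when the function is $s$-lower regular with $s+1=r=q$. We treat every $s>0$ and prove a converse. For $s<q-1$ the proximal mapping can be multivalued, but Hölder estimates persist down to an explicit scale, and they bound the diameters of the sets of approximate proximal points. Conversely, such a bound forces lower regularity of an explicit order. Both implications are sharp for orders at most one, and an order larger than one forces local convexity. In Hilbert spaces this characterizes $s$-lower regularity, for each $0<s\le1$, through the classical Moreau envelope.

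*MSC:* 49J52, 46N10, 46B20.

*Keywords:* Moreau envelope; Proximal mapping; $s$-lower regular function; Primal lower nice function; Uniformly convex space.

## 1. Introduction

Let $X$ be a Banach space whose norm has a modulus of smoothness of power type $p$ and a modulus of convexity of power type $q$. Let $f:X\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and bounded from below. The Moreau envelope $e_\lambda f$ is the infimal convolution of $f$ with $\|\cdot\|^r/(r\lambda)$, and the proximal mapping $P_\lambda f$ collects the corresponding minimizers. We take $p\le r\le q$, which always allows the classical choice $r=2$.

R.A. Poliquin and R.T. Rockafellar [18] proved the local smoothness of Moreau envelopes of prox-regular functions on $\mathbb R^n$. In Hilbert spaces, S. Marcellin and L. Thibault [15] and M. Mazade and L. Thibault [16] obtained the $\mathcal C^{1,1}$ property for the primal lower nice functions of R.A. Poliquin [17]. I. Kecis and L. Thibault [11, Theorem 4.1] then considered $s$-lower regular functions on Banach spaces. When $s+1=r=q$, they showed that, on a fixed ball and for all small $\lambda$, the envelope is $\mathcal C^{1,(p-1)/q}$ and the proximal mapping is $1/q$-Hölder. M. Bačák and U. Kohlenbach [2] reached the exponent $1/q$ for convex functions without smoothness of the norm. A. Kabgani and M. Ahookhosh [10] studied kernels of general order on $\mathbb R^n$ under prox-regularity and calmness assumptions.

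The condition $s=q-1$ is restrictive. An $s$-lower regular function with $s>1$ is locally convex (Proposition 2.2), so the theorem of [11] reaches beyond locally convex functions only when $s=1$ and $q=2$. It does not cover the orders $0<s<1$, even in Hilbert spaces, nor primal lower nice functions on $L^q$ with $q>2$. In these cases the envelope can fail to be differentiable.

Our purpose is to extend that theorem to all $s>0$ and to prove a converse. Let $\varrho$ be the sum of $\lambda^{1/(r-1)}$ and the length of the proximal step at $x$, and let $\Delta$ be the limiting diameter of the sets of approximate proximal points of $x$ (see Section 3). For an $s$-lower regular function, Theorem 4.1 gives local Hölder estimates with exponent $p/q$ for $P_\lambda f$ and $p-1$ for the subdifferential of $e_\lambda f$. They hold down to an explicit scale, which is zero when $s=q-1$. Our main result, Theorem 5.1, states that near a point of $\operatorname{dom}f$, for small $\lambda$ and $0<\theta\le1$,

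$$
f\text{ is }\theta(q-1)\text{-lower regular}\ \Longrightarrow\ \Delta=O\big(\varrho^{1/(1-\theta)}\big)\ \Longrightarrow\ f\text{ is }\theta(p-1)\text{-lower regular}. \tag{1.1}
$$

For $\theta=1$ the middle condition means $\Delta=0$. Within the class of spaces considered, the first implication is sharp when $\theta(q-1)\le1$, and the second is sharp for every $\theta$. If $p=q=2$, the three conditions are equivalent. In particular, in a Hilbert space, being primal lower nice is necessary as well as sufficient for the classical envelopes to be Fréchet differentiable on a fixed ball for all small $\lambda$.

The closest earlier results concern sets. V. Borrelli, J.-B. Follet and B. Thibert [4] estimated the generalized gradient of the distance to a $\mathcal C^{1,\alpha}$ submanifold of Euclidean space. This is a result of the same kind as the first implication in (1.1), for the indicator function of such a submanifold. D. Attali, A. Lieutier and D. Salinas [1] related that gradient to the convexity defect of a compact Euclidean set. The case $\theta=1$ has counterparts in the work of F. Bernard, L. Thibault and N. Zlateva [3] on prox-regular sets, of G.E. Ivanov [8,9] on weak convexity with respect to a fixed kernel and on moduli of continuity of projections, and of T.M. Lê and S. Tapia-García [14] on eikonal equations. The exponents $p/q$ and $p-1$ are the ones to be expected from that literature. Our contribution lies in the range $s<q-1$ and in the converse, for extended real-valued functions and without compactness.

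Section 2 contains a midpoint description of $s$-lower regularity and some inequalities for the norm. Section 3 relates the envelope to approximate proximal points. The direct estimates are proved in Section 4, and the converse and the examples in Section 5.

## 2. Preliminaries

Throughout, $X\ne\{0\}$ is a real Banach space whose norm has a modulus of smoothness of power type $p\in\,]1,2]$ and a modulus of convexity of power type $q\in[2,\infty[$, and $r\in[p,q]$. Thus $X$ is reflexive and its norm is $\mathcal C^1$ off zero.

The function $f:X\to\mathbb R\cup\{+\infty\}$ is always proper, lower semicontinuous (lsc) and bounded from below. As in [11], a function having these properties only locally is handled by adding the indicator function of a closed ball. We write $B(x,\eta)$ and $B[x,\eta]$ for open and closed balls, and $\mathbb B=B[0,1]$. The letter $C$ denotes constants which may change from line to line.

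### 2.1. Subgradients and midpoints of s-lower regular functions

We denote by $\partial_C$ and $\partial_F$ the Clarke and Fréchet subdifferentials.

**Definition 2.1** (See [11,12]). Let $s>0$. The function $f$ is *$s$-lower regular* with coefficient $c\ge0$ on an open convex set $\mathcal O$ meeting $\operatorname{dom}f$ if

$$
f(y)\ge f(x)+\langle x^*,y-x\rangle-c(1+\|x^*\|)\|y-x\|^{1+s} \tag{2.1}
$$

for all $x,y\in\mathcal O$ and $x^*\in\partial_Cf(x)$. It is $s$-lower regular *near* $u_0\in\operatorname{dom}f$ if this holds on some ball around $u_0$. For $s=1$ it is called *primal lower nice*.

In an Asplund space, hence in $X$, it suffices to check (2.1) for $x^*\in\partial_Ff(x)$; see [12] and [11, Theorem 2.1(b)].

We use Ekeland's principle [7] in the following form. If $g$ is lsc and bounded from below on a complete metric space, $g(z_0)<\infty$ and $k>0$, then some point $z$ satisfies $g(z)+k\,d(z,z_0)\le g(z_0)$ and minimizes $g+k\,d(\cdot,z)$. With the sum rule for $\partial_C$ [5], this gives:

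**(E)** If $\psi\ge0$ is $\mathcal C^1$ and $(f+\psi)(y)\le\inf(f+\psi)+\varepsilon^2$, there are $y'\in B[y,\varepsilon]$ and $x^*\in\partial_Cf(y')$ such that $(f+\psi)(y')\le(f+\psi)(y)$ and $\|x^*+D\psi(y')\|\le\varepsilon$.

The next proposition removes subgradients from Definition 2.1. For a related epigraphical description in Hilbert spaces, see [13].

**Proposition 2.1.** *Let $s>0$ and $u_0\in\operatorname{dom}f$. Then $f$ is $s$-lower regular near $u_0$ if and only if there are $L,\eta>0$ such that, for all $a,b\in\operatorname{dom}f\cap B(u_0,\eta)$, some $y\in X$ satisfies*

$$
\Big\|y-\frac{a+b}2\Big\|\le L\|a-b\|^{1+s},\qquad f(y)\le\frac{f(a)+f(b)}2+L\|a-b\|^{1+s}. \tag{2.2}
$$

**Proof.** Suppose that (2.1) holds on $B(u_0,3\eta)$ with $c>0$. For distinct $a,b\in\operatorname{dom}f\cap B(u_0,\eta)$ put

$$
m=\frac{a+b}2,\qquad \beta=\frac{f(a)+f(b)}2,\qquad h=\|a-b\|,\qquad d=2c(2h)^{1+s}.
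$$

Decreasing $\eta$, we have $d\le h/2$. Apply (E) to $\psi_k(y)=k(\|y-m\|-d)_+^2$. We obtain $y_k$ and $x_k^*\in\partial_Cf(y_k)$ with

$$
f(y_k)+\psi_k(y_k)\le f(a)+k(h/2-d)^2+1,\qquad \|x_k^*+D\psi_k(y_k)\|\to0 .
$$

Since $f$ is bounded from below, $\|y_k-m\|<h$ for large $k$, so $y_k\in B(u_0,3\eta)$. Put $\mu_k=\|D\psi_k(y_k)\|=2k(\|y_k-m\|-d)_+$. Then $\langle D\psi_k(y_k),y_k-m\rangle\ge\mu_kd$. Writing (2.1) at $y_k$ with $y=a$ and $y=b$, and averaging, gives

$$
\beta\ge f(y_k)+\mu_kd-(1+\mu_k)\frac d2-o(1).
$$

Hence $(\mu_k)$ is bounded, and for large $k$ we have $\|y_k-m\|\le2d$ and $f(y_k)\le\beta+d$. This proves (2.2).

Conversely, assume (2.2) and decrease $\eta$ so that $L(2\eta)^s\le1/4$. Take $a,b\in\operatorname{dom}f\cap B(u_0,\eta/3)$ and $x^*\in\partial_Ff(a)$. Let $b_0=b$, and let $b_{k+1}$ be given by (2.2) for the pair $a,b_k$. The numbers $h_k=\|b_k-a\|$ satisfy

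$$
h_{k+1}\le\tfrac12h_k(1+2Lh_k^s)\le\tfrac34h_k .
$$

So all $b_k$ stay in $B(u_0,\eta)$, and $2^kh_k\le Ah_0$ with $A=\prod_{i\ge0}\big(1+\frac12(3/4)^{is}\big)$. The function $\varphi(y)=f(y)-f(a)-\langle x^*,y-a\rangle$ satisfies

$$
\varphi(b_{k+1})\le\tfrac12\varphi(b_k)+L(1+\|x^*\|)h_k^{1+s},
$$

whence

$$
2^k\varphi(b_k)\le\varphi(b)+\frac{2LA^{1+s}}{1-2^{-s}}(1+\|x^*\|)h_0^{1+s}.
$$

As $x^*\in\partial_Ff(a)$ and $(2^kh_k)$ is bounded, the lower limit of the left side is nonnegative. This gives (2.1) for Fréchet subgradients, which suffices. □

The following consequence is the analogue of an observation of S. Rolewicz [19] on paraconvexity of order larger than two.

**Proposition 2.2.** *If $s>1$ and $f$ is $s$-lower regular near $u_0\in\operatorname{dom}f$, then $f$ is convex on a ball around $u_0$.*

**Proof.** Give $X\times\mathbb R$ the maximum norm, and let $L,\eta$ be as in Proposition 2.1. Call a pair of points of $\operatorname{epi}f$ *$h$-admissible* if their first components lie in $B(u_0,\eta-h)$ and are at distance at most $h$. Let $\mu(h)$ be the supremum, over such pairs, of the distance from their midpoint to $\operatorname{epi}f$. Then $\mu(h)\le Lh^{1+s}$.

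Choose $\gamma\in\,]1/2,3/4]$ with $4\gamma^{1+s}<1$, and $h_0\in\,]0,\eta[$ with $4Lh_0^s\le\gamma-1/2$. Let $(A,B)$ be $h$-admissible with $h\le h_0$, and let $0<\varepsilon<Lh^{1+s}$. Choose $M\in\operatorname{epi}f$ within $\mu(h)+\varepsilon$ of $(A+B)/2$. The pairs $(A,M)$ and $(M,B)$ are $\gamma h$-admissible, so there are $A',B'\in\operatorname{epi}f$ within $\mu(\gamma h)+\varepsilon$ of their respective midpoints.

Each of these errors is at most $\frac12(\gamma-\frac12)h\le\frac12(1-\gamma)h$. Hence $(A',B')$ is also $\gamma h$-admissible. Its midpoint is within $\frac12\mu(h)+\mu(\gamma h)+2\varepsilon$ of $(A+B)/2$. It follows that

$$
\mu(h)\le\tfrac12\mu(h)+2\mu(\gamma h),
$$

that is, $\mu(h)\le4\mu(\gamma h)$. Iterating, $\mu(h_0)\le L(4\gamma^{1+s})^kh_0^{1+s}\to0$. Since $\operatorname{epi}f$ is closed, $f$ is midpoint convex on a ball around $u_0$, and by lower semicontinuity it is convex there. □

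### 2.2. Inequalities in uniformly convex and uniformly smooth spaces

Put $K=\|\cdot\|^r/r$ and $J=DK$. The duality mapping $J$ is positively homogeneous of degree $r-1$, and $\|Ju\|=\|u\|^{r-1}$. By the inequalities of Xu and Roach [21] (see also [11, Section 2.2]), there are $L_1,L_2>0$ such that

$$
\langle Ju-Jv,u-v\rangle\ge L_1M^{r-q}\|u-v\|^q,\qquad \|Ju-Jv\|\le L_2M^{r-p}\|u-v\|^{p-1} \tag{2.3}
$$

when $M=\max\{\|u\|,\|v\|\}>0$. Because $p\le r\le q$, they hold for all $M>0$ and $u,v\in M\mathbb B$. Define

$$
\Gamma(v,u)=K(v)-K(u)-\langle Ju,v-u\rangle ,
$$

so that $0\le\Gamma(v,u)\le\langle Jv-Ju,v-u\rangle$.

**Lemma 2.1.** *For $u,v\in M\mathbb B$,*

$$
\frac{L_1}qM^{r-q}\|u-v\|^q\le\Gamma(v,u)\le\frac{L_2}pM^{r-p}\|u-v\|^p. \tag{2.4}
$$

*For $u,v\in\mathbb B$,*

$$
\|Ju-Jv\|\le C\,\Gamma(v,u)^{1-1/p}. \tag{2.5}
$$

**Proof.** Integrating (2.3) along $[u,v]$ gives (2.4). Next,

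$$
0\le\Gamma(v+w,u)=\Gamma(v+w,v)+\Gamma(v,u)+\langle Jv-Ju,w\rangle .
$$

For $u,v\in\mathbb B$ and $0<\tau\le1$, this yields $\tau\|Ju-Jv\|\le\Gamma(v,u)+C\tau^p$. If $u\ne v$, take $\tau=(\Gamma(v,u)/4)^{1/p}\in\,]0,1]$. □

## 3. Moreau envelope and approximate proximal points

**Definition 3.1.** For $\lambda>0$, $\varepsilon\ge0$ and $x\in X$, put

$$
e_\lambda f(x)=\inf_{y\in X}\big\{f(y)+\lambda^{-1}K(x-y)\big\},
$$

$$
P^\varepsilon_\lambda f(x)=\big\{y: f(y)+\lambda^{-1}K(x-y)\le e_\lambda f(x)+\varepsilon\big\},\qquad P_\lambda f=P_\lambda^0f .
$$

Since $P_\lambda f(x)$ may be empty, we work with

$$
\Delta_\lambda(x)=\lim_{\varepsilon\downarrow0}\operatorname{diam}P_\lambda^\varepsilon f(x),\qquad
\varrho_\lambda(x)=\lambda^{\frac1{r-1}}+\lim_{\varepsilon\downarrow0}\ \sup_{y\in P_\lambda^\varepsilon f(x)}\|x-y\| .
$$

In finite dimensions, compactness gives $\Delta_\lambda(x)=\operatorname{diam}P_\lambda f(x)$.

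If $x_0\in\operatorname{dom}f$, each $y\in P^\varepsilon_\lambda f(x)$ satisfies $\|x-y\|^r\le\|x-x_0\|^r+r\lambda(f(x_0)-\inf f+\varepsilon)$. Consequently

$$
\varrho_\lambda(x)\le\|x-x_0\|+\lambda^{\frac1{r-1}}+\big(r\lambda(f(x_0)-\inf f)\big)^{1/r}. \tag{3.1}
$$

The same bound shows that, for fixed $\varepsilon>0$ and $(x',\lambda')$ near $(x,\lambda)$, the sets $P^\varepsilon_{\lambda'}f(x')$ lie in one bounded set. For $y$ in that set, the functions $(x',\lambda')\mapsto K(x'-y)/\lambda'$ are equi-Lipschitz near $(x,\lambda)$. Thus the envelope is locally Lipschitz in $(x,\lambda)$, and

$$
P_{\lambda'}^{\varepsilon/2}f(x')\subset P_\lambda^\varepsilon f(x)\quad\text{for }(x',\lambda')\text{ close enough to }(x,\lambda). \tag{3.2}
$$

Let $\operatorname{lip}e_\lambda f(x)$ be the infimum of the Lipschitz constants of $e_\lambda f$ on neighborhoods of $x$. We measure the failure of differentiability by

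$$
\kappa_\lambda(x)=\limsup_{w\to0}\frac{2e_\lambda f(x)-e_\lambda f(x+w)-e_\lambda f(x-w)}{\|w\|}.
$$

The next lemma is a form of Šmulyan's classical test.

**Lemma 3.1.** *Fix $x$ and $\lambda$, and put $A_\varepsilon=\lambda^{-1}J\big(x-P^\varepsilon_\lambda f(x)\big)$ for $\varepsilon>0$.*

(a) *One has $\kappa_\lambda(x)=\lim_{\varepsilon\downarrow0}\operatorname{diam}A_\varepsilon$ and $\operatorname{lip}e_\lambda f(x)=\lim_{\varepsilon\downarrow0}\sup_{\xi\in A_\varepsilon}\|\xi\|$.*

(b) *For every $\varepsilon>0$, $\partial_Ce_\lambda f(x)\subset\overline{\operatorname{co}}\,A_\varepsilon$.*

(c) *The function $e_\lambda f$ is Fréchet differentiable at $x$ if and only if $\Delta_\lambda(x)=0$. In that case $P_\lambda f(x)$ is a single point and $De_\lambda f(x)=\lambda^{-1}J(x-P_\lambda f(x))$.*

**Proof.** Write $e=e_\lambda f$. By (2.4),

$$
e(x+w)-e(x)\le\langle\xi,w\rangle+\varepsilon+C\|w\|^p\qquad(\xi\in A_\varepsilon,\ \|w\|\le1), \tag{3.3}
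$$

with $C$ independent of $\varepsilon\le1$. If $y\in P^{\varepsilon'}_\lambda f(x')$, the convexity of $K$ gives

$$
e(x'')-e(x')\le\varepsilon'+\lambda^{-1}\langle J(x''-y),x''-x'\rangle .
$$

Use (3.2) and the uniform continuity of $J$ on bounded sets, and let $\varepsilon'\downarrow0$. For $x',x''$ in a neighborhood of $x$ depending on $\varepsilon$, we get

$$
e(x'')-e(x')\le\sup_{\xi\in A_\varepsilon}\langle\xi,x''-x'\rangle+\varepsilon\|x''-x'\|. \tag{3.4}
$$

This proves the inequalities $\le$ in (a). Since the sets $A_\varepsilon$ are nested, it also bounds the Clarke directional derivative by the support function of each $A_\varepsilon$, which proves (b).

By (3.3), for $0<\tau\le1$,

$$
\sup_{\|w\|=\tau}\frac{2e(x)-e(x+w)-e(x-w)}\tau\ge\operatorname{diam}A_\varepsilon-\frac{2\varepsilon}\tau-2C\tau^{p-1},
$$

$$
\sup_{\|w\|=\tau}\frac{e(x)-e(x+w)}\tau\ge\sup_{\xi\in A_\varepsilon}\|\xi\|-\frac\varepsilon\tau-C\tau^{p-1}.
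$$

Letting $\varepsilon\downarrow0$ and then $\tau\downarrow0$ completes (a).

Fréchet differentiability implies $\kappa_\lambda(x)=0$, hence $\Delta_\lambda(x)=0$ by (a) and (2.3). If $\Delta_\lambda(x)=0$, the nonempty closed sets $P^\varepsilon_\lambda f(x)$ shrink to a point $y$, and the sets $A_\varepsilon$ shrink to $\lambda^{-1}J(x-y)$. Applying (3.4) with $x',x''$ in both orders finishes (c). □

## 4. Hölder estimates for the Moreau envelope

If $s>1$, Proposition 2.2 shows that an $s$-lower regular function is, near each point of its domain, $(q-1)$-lower regular with coefficient zero. The next theorem therefore covers, locally, every order $s>0$.

**Theorem 4.1.** *Let $0<s\le q-1$, and let $f$ be $s$-lower regular with coefficient $c$ on an open convex set $\mathcal O$. Let $\lambda>0$, $x_1,x_2\in X$ and*

$$
\varrho\ge\max\{\varrho_\lambda(x_1),\varrho_\lambda(x_2),\|x_1-x_2\|\},\qquad B(x_i,\varrho)\subset\mathcal O\quad(i=1,2).
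$$

*If $s<q-1$, put*

$$
\ell=\varrho\,(c\varrho^s)^{\frac q{p(q-1-s)}}.
$$

*If $s=q-1$, assume that $6c(2\varrho)^s\le L_1$ and put $\ell=0$. The following hold with $C$ depending only on $p,q,r,s,L_1,L_2$.*

(a) *For any minimizing sequences $(y_{i,n})_n$ of the problems defining $e_\lambda f(x_i)$,*

$$
\limsup_n\|y_{1,n}-y_{2,n}\|\le C\varrho^{1-p/q}\big(\|x_1-x_2\|+\ell\big)^{p/q}.
$$

(b) *For any $\xi_i\in\partial_Ce_\lambda f(x_i)$,*

$$
\|\xi_1-\xi_2\|\le C\lambda^{-1}\varrho^{r-p}\big(\|x_1-x_2\|+\ell\big)^{p-1}.
$$

**Proof.** By (E), after changing the sequences by terms tending to zero, we have $x^*_{i,n}\in\partial_Cf(y_{i,n})$ with $\lambda x^*_{i,n}-J(x_i-y_{i,n})\to0$. For large $n$ we have $\|x_i-y_{i,n}\|<\varrho$, so $y_{i,n}\in\mathcal O$. Omitting the index $n$, put

$$
v_i=\frac{x_i-y_i}\varrho,\qquad w=\frac{x_1-x_2}\varrho,\qquad z=\frac{y_1-y_2}\varrho=w-(v_1-v_2),
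$$

and $E=\langle Jv_1-Jv_2,v_1-v_2\rangle$. The vectors $v_1,v_2,w$ lie in $\mathbb B$, and $\lambda(1+\|x_i^*\|)\le2\varrho^{r-1}+o(1)$. Add the two inequalities (2.1) between $y_1$ and $y_2$, and multiply by $\lambda\varrho^{-r}$. This gives

$$
E\le\langle Jv_1-Jv_2,w\rangle+4c\varrho^s\|z\|^{1+s}+o(1). \tag{4.1}
$$

By (2.5) and Young's inequality,

$$
\langle Jv_1-Jv_2,w\rangle\le CE^{1-1/p}\|w\|\le\tfrac16E+C\|w\|^p .
$$

We also have

$$
4c\varrho^s\|z\|^{1+s}\le\tfrac23\,2^{1-q}L_1\|z\|^q+C(\ell/\varrho)^p .
$$

For $s<q-1$ this is Young's inequality, and for $s=q-1$ it follows from the assumption on $\varrho$. Finally, (2.3) gives $2^{1-q}L_1\|z\|^q\le L_1\|w\|^q+E$, and $\|w\|^q\le\|w\|^p$. Inserting these bounds in (4.1), we obtain

$$
\limsup_nE\le C\omega^p,\qquad\text{where }\omega=\frac{\|x_1-x_2\|+\ell}\varrho .
$$

Since $\|z\|\le\|w\|^{p/q}+(E/L_1)^{1/q}$, assertion (a) follows.

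By (2.5) and homogeneity,

$$
\limsup_n\|J(x_1-y_{1,n})-J(x_2-y_{2,n})\|\le C\varrho^{r-1}\omega^{p-1}.
$$

As $J$ is uniformly continuous on bounded sets, this also holds for the original sequences, which were arbitrary. Let $A^i_\varepsilon$ be the sets of Lemma 3.1 at $x_i$. Then

$$
\lim_{\varepsilon\downarrow0}\ \sup\{\|\xi_1-\xi_2\|:\xi_i\in A_\varepsilon^i\}\le C\lambda^{-1}\varrho^{r-1}\omega^{p-1}.
$$

Passing to closed convex hulls does not change the supremum, so Lemma 3.1(b) gives (b). □

**Remark 4.1.** Theorem 4.1 recovers the regularity assertions of [11, Theorem 4.1] on the same ball, with larger exponents. In that theorem $r=q=s+1$ and $p=1+\alpha$. The truncated function $\overline f$ is $s$-lower regular on $B(x_0,r_0/2)$, with $x_0\in\operatorname{dom}\overline f$, $\|x_0-u_0\|\le r_0/16$ and $4c(r_0/2)^s<L_1$.

Take $\varrho=r_0/6$. Then $6c(2\varrho)^s\le\frac32(\frac23)^sL_1\le L_1$. By (3.1), this $\varrho$ is admissible for all $x_1,x_2\in B(u_0,r_0/16)$ and all small $\lambda$. Taking $x_1=x_2$ gives $\Delta_\lambda=0$ there, so Lemma 3.1(c) applies. On this ball the envelope of $\overline f$ is therefore $\mathcal C^{1,\alpha}$, instead of $\mathcal C^{1,\alpha/(s+1)}$. Its proximal mapping is single-valued and Hölder with exponent $(1+\alpha)/(s+1)$, instead of $1/(s+1)$, uniformly in $\lambda$.

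## 5. Lower regularity from the Moreau envelope

Fix $u_0\in\operatorname{dom}f$.

**Definition 5.1.** Let $0<\theta<1$ and $\nu=\theta/(1-\theta)$. We say that $f$ satisfies $(D_\theta)$ at $u_0$ if there are $C_0\ge0$ and $\delta>0$ such that

$$
\Delta_\lambda(x)\le C_0\,\varrho_\lambda(x)^{1+\nu}\qquad\text{for all }x\in B(u_0,\delta),\ 0<\lambda<\delta^{r-1}. \tag{5.1}
$$

We say that $f$ satisfies $(D_1)$ at $u_0$ if (5.1) holds with $C_0=0$. In that case we put $\nu=1$.

By (3.1), decreasing $\delta$ makes $\varrho_\lambda(x)$ uniformly as small as we wish in (5.1).

No bound on the subgradients of $f$ is available. To deal with this, we turn the whole family of envelopes into one function which behaves like a distance. Endow $Z=X\times\mathbb R$ with the norm $|(z,t)|=(\|z\|^r+|t|^r)^{1/r}$, which is uniformly convex [6]. Given a level $\beta\in\mathbb R$, define for $\zeta=(z,t)$ with $t>0$

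$$
G(y,\zeta)=\|z-y\|^r+t^r+rt^{r-1}\big(f(y)-\beta\big),
$$

$$
F(\zeta)=\inf_{y\in X}G(y,\zeta),\qquad \Phi(\zeta)=\big(F(\zeta)_+\big)^{1/r}.
$$

With $\lambda=t^{r-1}$ we have $F(\zeta)=t^r+r\lambda(e_\lambda f(z)-\beta)$. So $F$ and $\Phi$ are continuous, and the problems defining $F(\zeta)$ and $e_\lambda f(z)$ have the same minimizing sequences.

The first lemma shows that $\Phi$ can be increased at almost unit speed. Its second step follows L.P. Vlasov's argument for distance functions [20].

**Lemma 5.1.** *Assume (5.1) with $\delta$ small enough. There is $C_1\ge0$, equal to zero if $C_0=0$, with the following property. Let $\beta\in\mathbb R$, $R>0$ and $\zeta_0=(z_0,t_0)$ satisfy*

$$
t_0>0,\qquad\Phi(\zeta_0)>0,\qquad\|z_0-u_0\|+R<\delta,\qquad t_0+R<\delta .
$$

*Put $\Omega=\{\zeta=(z,t):|\zeta-\zeta_0|\le R,\ t\ge t_0\}$. Then*

$$
\sup_\Omega\Phi\ge\Phi(\zeta_0)+R-C_1R\big(\Phi(\zeta_0)+R\big)^{p\nu}.
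$$

*Neither $\delta$ nor $C_1$ depends on $\beta$.*

**Proof.** *Step 1. A lower bound for the slope.* Fix $\zeta=(z,t)$ with $z\in B(u_0,\delta)$, $0<t<\delta$ and $\Phi(\zeta)>0$. Put $\lambda=t^{r-1}$ and $\varrho=\varrho_\lambda(z)$. Let $V=(v,t)$ with $v\in X$, let $y\in\operatorname{dom}f$, and put $u=z-y$. For $\tau>0$, convexity gives

$$
\frac{\|u+\tau v\|^r}{(1+\tau)^{r-1}}=(1+\tau)\Big\|u+\frac\tau{1+\tau}(v-u)\Big\|^r\ge\|u\|^r+\tau\big(\|v\|^r-r\Gamma(v,u)\big).
$$

Therefore

$$
G(y,\zeta+\tau V)\ge(1+\tau)^{r-1}\Big[G(y,\zeta)+\tau\big(|V|^r-r\Gamma(v,z-y)\big)\Big]. \tag{5.2}
$$

Choose $y_n\in P_\lambda^{1/n}f(z)$ with $\|z-y_n\|\to\varrho-t$, and put

$$
V_n=(z-y_n,t),\qquad\gamma_n=\sup\big\{\Gamma(z-y_n,z-y):y\in P^{1/n}_\lambda f(z)\big\}.
$$

Then $|V_n|\to N$ for some $N\in[\varrho/2,\varrho]$. By (2.4) and (5.1),

$$
\limsup_n\gamma_n\le\frac{L_2}p\varrho^{r-p}\Delta_\lambda(z)^p\le C_2N^{r+p\nu},\qquad C_2=\frac{2^{r+p\nu}L_2C_0^p}p .
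$$

For fixed $n$ and small $\tau$, (3.2) allows us to restrict the infimum defining $F(\zeta+\tau V_n)$ to $P_\lambda^{1/n}f(z)$. Hence (5.2) yields

$$
\liminf_{\tau\downarrow0}\frac{F(\zeta+\tau V_n)-F(\zeta)}\tau\ge(r-1)F(\zeta)+|V_n|^r-r\gamma_n .
$$

Divide by $r\Phi(\zeta)^{r-1}|V_n|$ and let $n\to\infty$. With $\mu=N/\Phi(\zeta)$ we get

$$
\sigma:=\sup_n\ \liminf_{\tau\downarrow0}\frac{\Phi(\zeta+\tau V_n)-\Phi(\zeta)}{\tau|V_n|}\ \ge\ \frac{r-1}{r\mu}+\frac{\mu^{r-1}}r\big(1-rC_2N^{p\nu}\big).
$$

We take $\delta$ so small that $rC_2\varrho^{p\nu}\le1/2$ at all the points considered. If $\mu^{r-1}\ge2r$, then $\sigma\ge1$. Otherwise, the inequality $\frac{r-1}{r\mu}+\frac{\mu^{r-1}}r\ge1$ gives $\sigma\ge1-C_2\mu^{r-1+p\nu}\Phi(\zeta)^{p\nu}$. In both cases

$$
\sigma\ge1-C_1\Phi(\zeta)^{p\nu},\qquad C_1=C_2(2r)^{1+\frac{p\nu}{r-1}}. \tag{5.3}
$$

*Step 2. Ascent.* If the conclusion fails, then $\sup_\Omega\Phi<\Phi(\zeta_0)+kR$ for some $k$ with

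$$
0<k<1-C_1(\Phi(\zeta_0)+R)^{p\nu}.
$$

Ekeland's principle, applied to $-\Phi$ on $\Omega$, gives $\zeta\in\Omega$ such that

$$
\Phi(\zeta)\ge\Phi(\zeta_0)+k|\zeta-\zeta_0|,\qquad \Phi(\zeta')\le\Phi(\zeta)+k|\zeta'-\zeta|\quad(\zeta'\in\Omega).
$$

Thus $|\zeta-\zeta_0|<R$ and $0<\Phi(\zeta)<\Phi(\zeta_0)+R$. The vectors $V_n$ of Step 1 at $\zeta$ have a positive last coordinate, so $\zeta+\tau V_n\in\Omega$ for small $\tau>0$. It follows that $\sigma\le k$, which contradicts (5.3). □

The second lemma converts a gap between $(m,\beta)$ and $\operatorname{epi}f$ into a starting point for the ascent.

**Lemma 5.2.** *Let $m\in X$, $\beta\in\mathbb R$ and $d>0$. Assume that $f>\beta+d$ on $B[m,d]$, and that $5\Delta_\lambda(m)\le\varrho_\lambda(m)$ for $0<\lambda\le d^{r-1}$. Then some $t_0\in\,]0,d]$ satisfies*

$$
\Phi(m,t_0)\ge t_0+c_1d,\qquad\text{where }c_1=(1+2^{-r})^{1/r}-1 .
$$

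**Proof.** The function $t\mapsto(t^r+(d/2)^r)^{1/r}-t$ is nonincreasing. So it is enough to find $t_0\in\,]0,d]$ with

$$
F(m,t_0)\ge t_0^r+(d/2)^r. \tag{5.4}
$$

Let $g_1(t)$ and $g_2(t)$ be the infima of $G(\cdot,(m,t))$ over $B[m,d]$ and over its complement.

If $\operatorname{dom}f$ does not meet $B(m,d)$, then $F(m,t)\ge d^r+t^r+rt^{r-1}(\inf f-\beta)$, and (5.4) holds for small $t_0$. If $g_1(d)\le g_2(d)$, then $F(m,d)=g_1(d)\ge d^r+rd^r$, and we take $t_0=d$.

In the remaining case both $g_i$ are finite. They are continuous, because $g_i(t)-t^r$ is a concave function of $t^{r-1}$. Moreover $g_1(d)>g_2(d)$, while

$$
\limsup_{t\downarrow0}g_1(t)<d^r\le\liminf_{t\downarrow0}g_2(t).
$$

Hence $g_1(t_0)=g_2(t_0)$ for some $t_0\in\,]0,d[$. For $\lambda=t_0^{r-1}$, the problem defining $e_\lambda f(m)$ then has a minimizing sequence $(y_n)$ in $B[m,d]$ and another one outside this ball. The first gives

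$$
5\Delta_\lambda(m)\le\varrho_\lambda(m)\le t_0+d+\Delta_\lambda(m),
$$

so $\Delta_\lambda(m)\le d/2$. Comparing the two sequences, we find $\liminf_n\|y_n-m\|\ge d/2$. Since $f(y_n)>\beta$, (5.4) follows. □

We can now prove the main result.

**Theorem 5.1.** *Let the norm of $X$ have moduli of smoothness and convexity of power types $p$ and $q$, and let $p\le r\le q$. Let $f$ be lsc and bounded from below, $u_0\in\operatorname{dom}f$ and $0<\theta\le1$.*

(a) *If $f$ is $\theta(q-1)$-lower regular near $u_0$, then $f$ satisfies $(D_\theta)$ at $u_0$.*

(b) *If $f$ satisfies $(D_\theta)$ at $u_0$, then $f$ is $\theta(p-1)$-lower regular near $u_0$.*

**Proof.** (a) Put $s=\theta(q-1)$. By (3.1), Theorem 4.1 applies with $x_1=x_2=x$ and $\varrho=\varrho_\lambda(x)$ when $x$ is near $u_0$ and $\lambda$ is small. It gives $\Delta_\lambda(x)=0$ if $\theta=1$. If $\theta<1$, it gives

$$
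\Delta_\lambda(x)\le C\varrho\,(c\varrho^s)^{\frac1{q-1-s}}=C\,c^{\frac1{q-1-s}}\varrho^{\frac1{1-\theta}}.
$$

(b) Put $s=\theta(p-1)$. Fix $\delta$ so that Lemma 5.1 applies and $5\Delta_\lambda(x)\le\varrho_\lambda(x)$ in the range of (5.1). We verify (2.2) with a constant $L$ chosen below. For distinct $a,b\in\operatorname{dom}f\cap B(u_0,\eta)$ put

$$
m=\frac{a+b}2,\quad\beta=\frac{f(a)+f(b)}2,\quad h=\|a-b\|,\quad d=Lh^{1+s},\quad R=\frac\delta4h^{1-\theta}.
$$

Given $L$, we take $\eta\le\delta/4$ so small that $d\le h\le R\le\delta/4$ for all such pairs.

Suppose that no $y$ satisfies (2.2), that is, $f>\beta+d$ on $B[m,d]$. Lemma 5.2 provides $\zeta_0=(m,t_0)$ with $0<t_0\le d$ and $\Phi(\zeta_0)\ge t_0+c_1d$. By the choice of $\beta$, averaging $G(a,\zeta)$ and $G(b,\zeta)$ gives

$$
\begin{aligned}
F(z,t)&\le t^r+\tfrac12\big(\|z-a\|^r+\|z-b\|^r\big)\\
&=|(z-m,t)|^r+\tfrac r2\big(\Gamma(z-a,z-m)+\Gamma(z-b,z-m)\big).
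\end{aligned}\tag{5.5}
$$

In particular $\Phi(\zeta_0)\le t_0+h\le2R$. Lemma 5.1 then yields

$$
\sup_\Omega\Phi\ge t_0+c_1d+R-3^{p\nu}C_1R^{1+p\nu}.
$$

On $\Omega$ we have $|(z-m,t)|\le t_0+R$, and $z-a,\ z-b,\ z-m\in2R\mathbb B$. By (5.5) and (2.4), $F\le(t_0+R)^r+CR^{r-p}h^p$ on $\Omega$. The concavity of the $r$-th root gives

$$
\sup_\Omega\Phi\le t_0+R+CR^{1-p}h^p .
$$

Comparing the two bounds,

$$
c_1Lh^{1+s}\le CR^{1-p}h^p+3^{p\nu}C_1R^{1+p\nu}.
$$

The first term on the right is a constant multiple of $h^{1+s}$. If $\theta<1$, so is the second, since $(1-\theta)(1+p\nu)=1+s$. If $\theta=1$, the second vanishes, since $C_1=0$.

Thus $c_1L\le C_3$, where $C_3$ does not depend on $L,\eta,a,b$. Choosing $L>C_3/c_1$ at the outset gives a contradiction. So (2.2) holds, and Proposition 2.1 concludes the proof. □

For $\theta=1$, Lemma 5.1 also shows that the Hölder estimates follow from differentiability alone, with no lower regularity assumed.

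**Theorem 5.2.** *Let $X,r,f,u_0$ be as in Theorem 5.1. The following are equivalent.*

(a) *The function $f$ satisfies $(D_1)$ at $u_0$.*

(b) *There is a ball around $u_0$ on which $e_\lambda f$ is Fréchet differentiable for all small $\lambda$.*

(c) *There is a ball around $u_0$ on which, for all small $\lambda$, the function $e_\lambda f$ is $\mathcal C^{1,p-1}$ and $P_\lambda f$ is single-valued and $p/q$-Hölder with a constant independent of $\lambda$.*

**Proof.** Lemma 3.1(c) gives (a)$\Leftrightarrow$(b), and (c)$\Rightarrow$(b) is clear.

Assume (a). For $x$ near $u_0$ and small $\lambda=t^{r-1}$, put

$$
y=P_\lambda f(x),\qquad u=x-y,\qquad\beta=f(y),\qquad\zeta_0=(x,t),\qquad V=(u,t).
$$

Then $\Phi(\zeta_0)=|V|$, and $F(\zeta_0+W)\le G(y,\zeta_0+W)=|V+W|^r$ whenever $\zeta_0+W$ has a positive last coordinate. By (3.1), Lemma 5.1 applies with $R=|V|$ and $C_1=0$. It gives $W_n$ with $|W_n|\le|V|$ and $\Phi(\zeta_0+W_n)\to2|V|$.

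Hence $|V+W_n|\to2|V|$, and $W_n\to V$ by uniform convexity. By continuity, $F(\zeta_0+V)=G(y,\zeta_0+V)$. This means that

$$
y\in P_{2^{r-1}\lambda}f(x+u). \tag{5.6}
$$

Take two such points $x_1,x_2$ with the same $\lambda$, and put $\bar u=(u_1+u_2)/2$ and $w=(x_1-x_2)/2$. Testing (5.6) for $y_1$ against $y_2$ gives

$$
\lambda\big(f(y_1)-f(y_2)\big)\le2K(\bar u+w)-2K(u_1).
$$

Adding the symmetric inequality, we get $K(u_1)+K(u_2)\le K(\bar u+w)+K(\bar u-w)$. We may assume that all these vectors lie in $\mathbb B$. Subtracting $2K(\bar u)$ and using (2.4),

$$
\Gamma(u_1,\bar u)+\Gamma(u_2,\bar u)\le\Gamma(\bar u+w,\bar u)+\Gamma(\bar u-w,\bar u)\le C\|x_1-x_2\|^p .
$$

Lemma 2.1 now gives $\|u_1-u_2\|\le C\|x_1-x_2\|^{p/q}$ and $\|Ju_1-Ju_2\|\le C\|x_1-x_2\|^{p-1}$. Together with Lemma 3.1(c), this proves (c). □

When $p=q=2$, the two parts of Theorem 5.1 meet.

**Corollary 5.1.** *Let $X$ be a Hilbert space, or more generally let $p=q=2$, and let $r=2$. Let $f$ be lsc and bounded from below, and $u_0\in\operatorname{dom}f$.*

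(a) *For $0<s<1$, the function $f$ is $s$-lower regular near $u_0$ if and only if there are $C,\delta>0$ such that*

$$
\kappa_\lambda(x)\le C\lambda^{\frac s{1-s}}\big(1+\operatorname{lip}e_\lambda f(x)\big)^{\frac1{1-s}}\qquad\text{for all }x\in B(u_0,\delta),\ 0<\lambda<\delta .
$$

(b) *The function $f$ is primal lower nice near $u_0$ if and only if there is a ball around $u_0$ on which $e_\lambda f$ is Fréchet differentiable for all small $\lambda$.*

**Proof.** Here (2.3) gives $L_1\|u-v\|\le\|Ju-Jv\|\le L_2\|u-v\|$. By Lemma 3.1(a),

$$
L_1\Delta_\lambda(x)\le\lambda\kappa_\lambda(x)\le L_2\Delta_\lambda(x),\qquad\varrho_\lambda(x)=\lambda\big(1+\operatorname{lip}e_\lambda f(x)\big).
$$

So the inequality in (a) is equivalent to $(D_s)$. Both assertions follow from Theorems 5.1 and 5.2. □

We finish with the sharpness of Theorem 5.1.

**Example 5.1.** Let $j\in\{p,q\}$, and let $X=\mathbb R^2$ carry the norm $\|y\|=(|y_1|^j+|y_2|^j)^{1/j}$. This space satisfies the standing assumptions. Let $0<\theta\le1$ be such that $s=\theta(j-1)\le1$, and put

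$$
f(y)=y_1-\frac{|y_2|^{1+s}}{1+s}\quad\text{on }\mathbb B,\qquad f=+\infty\quad\text{elsewhere}.
$$

This function is $\mathcal C^{1,s}$ near $0$, hence $s$-lower regular there. Testing (2.1) at $x=0$ along the second axis shows that it is not $s'$-lower regular near $0$ for any $s'>s$.

Let $x$ be near $0$ and let $\lambda=t^{r-1}$ be small. By (3.1), each $y\in P_\lambda f(x)$ is interior to $\mathbb B$, so $J(x-y)=\lambda Df(y)$. With $r',j'$ the conjugate exponents, this reads

$$
x-y=tH(y),\qquad H(y)=\big(1+|y_2|^{\theta j}\big)^{\frac{r'}{j'}-1}\big(1,\,-\operatorname{sgn}(y_2)|y_2|^\theta\big). \tag{5.7}
$$

Thus $\varrho_\lambda(x)$ is comparable to $t$. Since $H$ is $\theta$-Hölder on $\mathbb B$, any two proximal points satisfy $\|y-y'\|\le Ct\|y-y'\|^\theta$. Hence $(D_\theta)$ holds at $0$. Taking $j=p$, we see that the order $\theta(p-1)$ in Theorem 5.1(b) cannot be increased, for any $\theta\in\,]0,1]$.

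Now let $\theta<1$ and $y\in P_\lambda f(0)$. By (5.7), $y_1\ne0$. If $y_2$ were zero, replacing it by a small $\tau$ would increase the kernel term by $O(|\tau|^j)$ and decrease $f$ by $|\tau|^{1+s}/(1+s)$. This contradicts minimality, since $1+s<j$.

So $y_2\ne0$, and (5.7) shows that $|y_2|^{1-\theta}$ is comparable to $t$. By symmetry, $(y_1,-y_2)$ is also a proximal point. Therefore $\Delta_\lambda(0)$ is comparable to $\varrho_\lambda(0)^{1/(1-\theta)}$ as $\lambda\downarrow0$. Taking $j=q$, we see that the exponents in Theorem 5.1(a) and in the scale $\ell$ of Theorem 4.1(a) cannot be improved when $0<s\le1$ and $s<q-1$.

**Remark 5.1.** In all other cases, namely $s>1$ or $s=q-1$, an $s$-lower regular function satisfies $(D_1)$, by Proposition 2.2 and Theorem 5.1(a). The best general diameter exponent is thus determined for every $s>0$. When $p<q$, we do not claim that $\ell$ is also the best scale in the subgradient estimate of Theorem 4.1(b).

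## References

[1] D. Attali, A. Lieutier, D. Salinas, Vietoris–Rips complexes also provide topologically correct reconstructions of sampled shapes, Comput. Geom. 46 (2013) 448–465.

[2] M. Bačák, U. Kohlenbach, On proximal mappings with Young functions in uniformly convex Banach spaces, J. Convex Anal. 25 (2018); arXiv:1709.04700.

[3] F. Bernard, L. Thibault, N. Zlateva, Characterizations of prox-regular sets in uniformly convex Banach spaces, J. Convex Anal. 13 (2006) 525–559.

[4] V. Borrelli, J.-B. Follet, B. Thibert, Submanifolds of class $C^{1,\alpha}$ and sets with positive $\mu$-reach, arXiv:2602.12999.

[5] F.H. Clarke, Optimization and Nonsmooth Analysis, Wiley, New York, 1983.

[6] M.M. Day, Some more uniformly convex spaces, Bull. Amer. Math. Soc. 47 (1941) 504–507.

[7] I. Ekeland, On the variational principle, J. Math. Anal. Appl. 47 (1974) 324–353.

[8] G.E. Ivanov, Weak convexity of sets and functions in a Banach space, J. Convex Anal. 22 (2015) 365–398.

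[9] G.E. Ivanov, Sharp estimates for the moduli of continuity of metric projections onto weakly convex sets, Izv. Math. 79 (2015) 668–697.

[10] A. Kabgani, M. Ahookhosh, Moreau envelope and proximal-point methods under the lens of high-order regularization, arXiv:2503.04577.

[11] I. Kecis, L. Thibault, Moreau envelopes of $s$-lower regular functions, Nonlinear Anal. 127 (2015) 157–181.

[12] I. Kecis, L. Thibault, Subdifferential characterization of $s$-lower regular functions, Appl. Anal. 94 (2015).

[13] M. Konstantinov, N. Zlateva, Epigraphical characterization of uniformly lower regular functions in Hilbert spaces, J. Convex Anal. 30 (2023) 1139–1153.

[14] T.M. Lê, S. Tapia-García, Sharp regularity results for eikonal equations in Banach spaces, arXiv:2609.20145.

[15] S. Marcellin, L. Thibault, Evolution problems associated with primal lower nice functions, J. Convex Anal. 13 (2006) 385–421.

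[16] M. Mazade, L. Thibault, Primal lower nice functions and their Moreau envelopes, in: Computational and Analytical Mathematics, Springer, New York, 2013, pp. 521–553.

[17] R.A. Poliquin, Integration of subdifferentials of nonconvex functions, Nonlinear Anal. 17 (1991) 385–398.

[18] R.A. Poliquin, R.T. Rockafellar, Prox-regular functions in variational analysis, Trans. Amer. Math. Soc. 348 (1996) 1805–1838.

[19] S. Rolewicz, On $\gamma$-paraconvex multifunctions, Math. Japon. 24 (1979) 293–300.

[20] L.P. Vlasov, Almost convex and Chebyshev sets, Math. Notes 8 (1970) 776–779.

[21] Z.B. Xu, G.F. Roach, Characteristic inequalities of uniformly convex and uniformly smooth Banach spaces, J. Math. Anal. Appl. 157 (1991) 189–210.
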